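\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Assumption}{Assumption}[section]
\newtheorem{Remark}{Remark}[section]
\numberwithin{equation}{section}

\def\P{\mathbb{P}} \def\Q{\mathbb{Q}} \def\E{\mathbb{E}}
\def\R{\mathbb{R}} \def\G{\mathbb{G}}
\def\Ac{\mathcal{A}} \def\Gc{\mathcal{G}} \def\Kc{\mathcal{K}}
\def\Lc{\mathcal{L}} \def\Dc{\mathcal{D}}
\def\1{\mathbf{1}} \def\eps{\varepsilon} \def\vt{\vartheta}

\begin{document}

\title{Exponential moments of the optimal wealth and stability of the
indifference price in a market with defaults}
\author{Claude}
\date{Autonomous unpublished manuscript}
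\maketitle

\begin{abstract}
We ask which moments $\E[\sup_t e^{-\gamma pX_t}]$, $p>1$, are finite when $X$ is the optimal wealth of an exponential investor who holds a bounded claim and trades stocks that jump at default times. The coefficients are bounded and nondegenerate, the jumps have finitely many directions, and the optimal strategy without claim is assumed to be bounded, as it is for constant coefficients. We prove that the moment of order $p$ is finite for every claim valued in $[0,w]$ \emph{if and only if}
\[
p\le 2\qquad\text{and}\qquad \gamma w<2\log\frac p{p-1}+\frac1p+\frac1{p-1}.
\]
This criterion involves neither the intensities, nor the jump sizes, nor the horizon. When it fails, the moment is infinite for a generic claim. In particular, the set of strategies with exponential moments of all orders, introduced by Lim and Quenez, generically contains no optimal strategy. For $1<r<\infty$, the indifference price is Lipschitz on these claims for the $L^r$ norm if and only if $r\ge2$ and $\gamma w<2\log r+r-1/r$. We also find the exact criterion for one stock with constant coefficients and bounded compound Poisson jumps.
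\end{abstract}

\textbf{MSC Classification (2020):} 91G10, 93E20, 60G44.

\section{Introduction}

Consider an investor with utility $-e^{-\gamma x}$ who receives a claim $\xi$ at time $T$ and trades stocks driven by a Brownian motion and by default indicators. We write $X^\pi$ for the gains of a strategy $\pi$. To apply dynamic programming, one needs a set of strategies which is closed by binding, that is, by switching from one strategy to another at a given date. For this purpose Lim and Quenez \cite[Section 4.1]{LQ} introduce the set $\Ac'$ of the strategies such that
\begin{equation}\label{Ap}
\E\Big[\sup_{s\in[t,T]}\exp\big(-\gamma p\,(X^\pi_s-X^\pi_t)\big)\Big]<\infty,\qquad 0\le t\le T,
\end{equation}
for every $p>1$. They point out that no general existence result is available in $\Ac'$, and that $\Ac'$ contains the optimal strategy when there is no default \cite[end of Section 6]{LQ}. This suggests the following question: \emph{when there is a default, for which $p$ does the optimal strategy satisfy \eqref{Ap}?}

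Two lines of work give partial information.
\begin{itemize}
\item The \emph{dual approach} of Delbaen \emph{et al.} \cite{six} and Kabanov and Stricker \cite{KS} shows that, for the optimal wealth $X$, the variable $e^{-\gamma(X_T+\xi)}$ is proportional to the density of a martingale measure of finite entropy. It thus belongs to $L\log L$. Grandits and Rheinl\"ander \cite{GR} study the conditional $L\log L$ inequality for this density. Such an inequality improves to an $L^p$ inequality for some $p>1$ when the density process is continuous, or when the jumps of its logarithm are bounded.
\item The \emph{BSDE approach} provides BMO estimates. We refer to Hu \emph{et al.} \cite{HIM}, Mania and Schweizer \cite{MS} and Becherer \cite{Be} for continuous prices, and to Morlais \cite{Mo} and Jiao \emph{et al.} \cite{JKP} for prices with jumps. In a continuous filtration, Kazamaki's theorem \cite{Ka} then gives some $p>1$ depending on a BMO norm. Frei \emph{et al.} \cite{FMW} obtain sharp results of a related kind for power utility and continuous prices.
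\end{itemize}
Neither approach identifies the exponent. Moreover, if the stocks jump and the strategies are not constrained, the logarithm of the density may have unbounded jumps. The closest sharp result we know concerns weights on an interval: by Beznosova and Reznikov \cite[Theorem 1.6]{BR}, an $L\log L$ constant smaller than $\frac1{p-1}-\log\frac p{p-1}$ implies the reverse H\"older inequality of order $p$, and this bound is optimal. To our knowledge, no exact exponent was known for optimal wealth processes in a model with defaults.

Put
\begin{equation}\label{wp}
w_p=2\log\frac p{p-1}+\frac1p+\frac1{p-1}.
\end{equation}
Suppose that the coefficients satisfy the boundedness and nondegeneracy conditions of Assumption \ref{H}, and that the optimal strategy without claim is bounded. We prove that the optimal strategy satisfies \eqref{Ap} for all claims valued in $[0,w]$ exactly when $p\le2$ and $\gamma w<w_p$. Thus a single default, however unlikely and however small its effect on the stock, lowers the critical exponent from $+\infty$ to a number which depends on $\gamma w$ alone.

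The two restrictions can be understood as follows. Suppose that, for a short time, the value of the claim has a very large Brownian exposure $z$. If the hedge would lose money at default, the investor takes a position of order $\log|z|$ only, and a default multiplies $e^{-\gamma X}$ by a factor of order $|z|$. Since $z$ is merely square integrable, this leads to $p\le2$. If the hedge would gain money at default, the investor hedges almost completely. A claim can therefore lose value while it is not hedged and recover while it is hedged. Each such cycle lowers the wealth, and the repetition of these cycles leads to the bound $w_p$.

Our proofs follow the scheme of the Bellman function method of Burkholder \cite{Bu}, which is also the method of \cite{BR}: a supersolution gives the upper bound, and the finiteness of an extremal value forces concavity properties. The work lies in finding the two operators attached to a default, and in realizing the extremal behavior by claims in a given market.

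The paper is arranged as follows. Section 2 describes the market, and Section 3 the dynamics of the value function. Sections 4 and 5 prove the sufficiency and the necessity of the criterion. Section 6 deals with the indifference price, and Section 7 with Poisson jumps. The Appendix gives conditions under which the optimal strategy without claim is bounded.

\section{The market model}

Let $(\Omega,\Gc,\P)$ carry an $n$-dimensional Brownian motion $W$ and $m\ge1$ positive default times $\tau_1,\dots,\tau_m$, which are a.s.\ distinct. Put $N^j_t=\1_{\tau_j\le t}$, and let $\G=(\Gc_t)_{t\le T}$ be the usual augmentation of the filtration generated by $W$ and $N$. As in \cite{LQ}, $W$ is a $\G$-Brownian motion, $M^j=N^j-\int_0^\cdot\lambda^j_tdt$ is a martingale, with $\lambda^j_t=0$ for $t>\tau_j$, and every local martingale is a constant plus stochastic integrals with respect to $W$ and $M$. For $f=(f^j)_{j\le m}$ we write
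\[
\nu(f)=\sum_j\lambda^jf^j,\qquad f\,dN=\sum_jf^jdN^j,\qquad f\,dM=f\,dN-\nu(f)dt.
\]
The riskless asset has price $1$. The prices of the $n$ stocks and the gains of a strategy $\pi$, which lists the amounts invested, are given by
\[
dS_t=\mathrm{diag}(S_{t^-})(\mu_tdt+\sigma_tdW_t+\beta_tdN_t),\qquad
X^\pi_t=\int_0^t\pi_s\cdot(\mu_sds+\sigma_sdW_s+\beta_sdN_s).
\]
The following assumption is in force, except in Section \ref{poisson}.

\begin{Assumption}\label{H}\hfill
\begin{enumerate}[(i)]
\item The processes $\mu,\sigma,\sigma^{-1},\beta^j,\lambda^j$ are predictable and bounded, and the components of $\beta^j$ are greater than $-1$.
\item On $\{t\le\tau_j\}$, $\lambda^j_t$ and $|\beta^j_t|$ are bounded below by a positive constant.
\item The directions $\beta^j_t/|\beta^j_t|$, $t\le\tau_j$, belong to a fixed finite set. This is automatic if $n=1$.
\end{enumerate}
\end{Assumption}

The process $\alpha=\sigma^{-1}(\mu+\nu(\beta))$ is bounded. Let $\P_f$ be the set of local martingale measures $\Q\ll\P$ with finite entropy $H(\Q|\P)$. It contains the equivalent measure with density $\mathcal E(-\int\alpha\,dW)_T$, and $S$ is locally bounded. Hence the following result applies (\cite{six}, \cite{KS}; see also \cite[Section 1]{MS}).

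\begin{Proposition}[Duality]\label{dual}
Let $\xi\in L^\infty(\Gc_T)$, and let $J(\xi)$ be the infimum of $\E[e^{-\gamma(X^\pi_T+\xi)}]$ over the strategies with bounded wealth. Then $J(\xi)>0$, and there are a unique $\Q^\xi\in\P_f$ equivalent to $\P$ and a strategy $\pi^\xi$, whose wealth $X^\xi$ is a martingale under every measure of $\P_f$, such that
\[
d\Q^\xi/d\P=e^{-\gamma(X^\xi_T+\xi)}/J(\xi).
\]
\end{Proposition}

We call $\pi^\xi$ the \emph{optimal strategy}, and denote by $Z^\xi$ the density process of $\Q^\xi$. In particular, $\pi^0$ is the optimal strategy without claim. It is bounded if $\alpha=0$, or if the coefficients are deterministic functions of $(t,N_{t^-})$; see Appendix \ref{app}.

For $p>1$, let $\Ac'_p$ be the set of strategies which satisfy \eqref{Ap}, so that $\Ac'=\bigcap_{p>1}\Ac'_p$. For $w>0$, let
\[
\Kc_w=\{\xi\in L^\infty(\Gc_T):0\le\xi\le w\}.
\]
This is a complete metric space for the $L^1$ distance. A property holds for a \emph{generic} claim of $\Kc_w$ if it holds on a dense $G_\delta$ subset.

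Replacing $(\xi,\pi,w)$ by $(\gamma\xi,\gamma\pi,\gamma w)$ reduces the problem to $\gamma=1$. From now on we take $\gamma=1$, except in the statements of the theorems and corollaries and in the remarks about them.

\section{Dynamics of the value function}\label{dyn}

\subsection{Comparison and verification}

For a bounded claim $\xi$, put $Y^\xi=\log J(\xi)+\log Z^\xi+X^\xi$. Then $Y^\xi_T=-\xi$, and $e^{Y^\xi_t}=\E[e^{-(X^\xi_T-X^\xi_t)-\xi}|\Gc_t]$ is the dynamic value function. We have
\begin{equation}\label{logZ}
\log(Z^\xi_T/Z^\xi_t)=-\xi-Y^\xi_t-(X^\xi_T-X^\xi_t).
\end{equation}
The optimal wealths are martingales under every measure of $\P_f$. Hence, for two bounded claims,
\begin{equation}\label{ent}
Y^{\xi'}_t-Y^\xi_t+\E_{\Q^\xi}[\xi'-\xi|\Gc_t]
=\E_{\Q^\xi}\Big[\log\frac{Z^\xi_T/Z^\xi_t}{Z^{\xi'}_T/Z^{\xi'}_t}\Big|\Gc_t\Big]\ge0,
\end{equation}
where the last expectation is a conditional relative entropy. We record some standard consequences.

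\begin{Lemma}\label{comp}\hfill
\begin{enumerate}[(i)]
\item We have $-\frac T2\|\alpha\|_\infty^2\le Y^0\le0$, and $Y^0-w\le Y^\xi\le Y^0$ for $\xi\in\Kc_w$.
\item If $A\in\Gc_t$ and $(\xi-\xi')\1_A$ is $\Gc_t$-measurable, then $Z^\xi_T/Z^\xi_t=Z^{\xi'}_T/Z^{\xi'}_t$ on $A$.
\item For $\xi,\xi'\in\Kc_w$, we have $H(\Q^\xi|\Q^{\xi'})\le2w$.
\item For $p>1$ and $C>0$, the set $D_C=\{\xi\in\Kc_w:\|Z^\xi_T\|_p\le C\}$ is closed.
\end{enumerate}
\end{Lemma}

\begin{proof}
By \eqref{logZ}, $Y^0_t=-\E_\Q[\log(Z^0_T/Z^0_t)|\Gc_t]$ for every equivalent $\Q\in\P_f$. The choice $\Q=\Q^0$ gives $Y^0\le0$. If $\Q$ has density process $Z=\mathcal E(-\int\alpha\,dW)$, Jensen's inequality gives $Y^0_t\ge-\E_\Q[\log(Z_T/Z_t)|\Gc_t]\ge-\frac T2\|\alpha\|^2_\infty$. The rest of (i) is \eqref{ent} for the pairs $(\xi,0)$ and $(0,\xi)$.

Now add \eqref{ent} to the identity obtained by exchanging $\xi$ and $\xi'$. In case (ii), the two conditional entropies have sum zero on $A$, so both vanish there. For $t=0$ we get
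\[
H(\Q^\xi|\Q^{\xi'})+H(\Q^{\xi'}|\Q^\xi)=\E[(Z^\xi_T-Z^{\xi'}_T)(\xi'-\xi)],
\]
which gives (iii). If $\xi'\in D_C$ tends to $\xi$, the right-hand side tends to $0$ by H\"older's inequality and dominated convergence. Then $Z^{\xi'}_T\to Z^\xi_T$ in $L^1$ by Pinsker's inequality, and Fatou's lemma gives (iv).
\end{proof}

It will be convenient to read the BSDE of the problem in the forward direction.

\begin{Definition}
Let $\pi$ and $u=(u^j)$ be predictable, with $u$ bounded. Put
\begin{equation}\label{hqa}
h^j=e^{u^j-\pi\cdot\beta^j},\qquad q=-\sigma^{-1}\big(\mu+\nu(\beta h)\big),\qquad a=\sigma^\top\pi .
\end{equation}
The pair $(\pi,u)$ is a \emph{control} if $\int_0^T(|q|^2+|a|^2+\nu(h))dt<\infty$ a.s. It is a \emph{bounded control} if $\pi$ is bounded; in this case $h,q,a$ are bounded. With a control and a number $Y_0$ we associate
\[
Z=\mathcal E\Big(\int q\,dW+\int(h-1)\,dM\Big),\qquad Y=Y_0+\log Z+X^\pi.
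\]
\end{Definition}

By It\^o's formula,
\begin{equation}\label{dY}
dY=(q+a)\,dW+\Big(\pi\cdot\mu-\tfrac12|q|^2-\nu(h-1)\Big)dt+u\,dN.
\end{equation}

\begin{Lemma}[Verification]\label{verif}\hfill
\begin{enumerate}[(i)]
\item For $\xi\in\Kc_w$, the pair $(Z^\xi,Y^\xi)$ is associated with a control $(\pi^\xi,u)$ such that $|u^j|\le w+\frac T2\|\alpha\|^2_\infty$.
\item If $(\pi,u)$ is a bounded control and $\xi:=-Y_T$ is bounded, then $Z=Z^\xi$ and $\pi=\pi^\xi$.
\end{enumerate}
\end{Lemma}

\begin{proof}
(i) By martingale representation, $Z^\xi=\mathcal E(\int q\,dW+\int(h-1)dM)$ for some $q$ and some $h>0$ with the required integrability. By Girsanov's theorem, the local martingale property of $S$ under $\Q^\xi$ reads $\mu+\sigma q+\nu(\beta h)=0$. Put $u^j=\log h^j+\pi^\xi\cdot\beta^j$. Then $u^j_{\tau_j}$ is the jump of $Y^\xi$ at $\tau_j$, so it satisfies the stated bound by Lemma \ref{comp}(i). As $u^j$ is predictable, the bound holds $\lambda^jdt\otimes d\P$-a.e., and we may modify $u^j$ on the exceptional set.

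(ii) Since $q$ and $h$ are bounded, $Z$ is the density process of an equivalent measure $\Q\in\P_f$. The variable $\sup_t|X^\pi_t|$ has exponential moments, so it is integrable under every measure of $\P_f$. Hence $X^\pi$ is a martingale under these measures. Now $\log(Z_T/Z^\xi_T)=c+X^\xi_T-X^\pi_T$ for a constant $c$. Taking expectations under $\Q$ and $\Q^\xi$ gives $H(\Q|\Q^\xi)=c=-H(\Q^\xi|\Q)$. Thus $c=0$, $\Q=\Q^\xi$ and $X^\pi=X^\xi$. Since $\sigma$ is invertible, $\pi=\pi^\xi$ a.e.
\end{proof}

Let $\bar\pi_t$ be the minimizer of the strictly convex function $\pi\mapsto\frac12|\sigma_t^\top\pi|^2-\pi\cdot\mu_t+\nu_t(e^{-\pi\cdot\beta_t})$. It is predictable, and a comparison with $\pi=0$ shows that it is bounded. We call $(\bar\pi,0)$ the \emph{idle control}. Its first order condition is $q+a=0$. By \eqref{dY}, under this control $Y$ is Lipschitz in time, with a deterministic constant $C_0$.

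\subsection{A decomposition of the drift}

\begin{Lemma}\label{jump}
For each $\bar u>0$ there is a constant $C$ such that, in \eqref{hqa}, $h^j\le C(1+|q|)$ on $\{t\le\tau_j\}$, for all $\pi\in\R^n$ and all $u$ bounded by $\bar u$. In particular,
\begin{equation}\label{J}
\nu(h^r)\le\eps|q|^2+C_{r,\eps}\qquad\text{for all }1\le r<2\text{ and }\eps>0.
\end{equation}
\end{Lemma}

\begin{proof}
Let $h^*$ be the maximum of the $h^j$ over the surviving indices. If the claim is false, there is a sequence of values of $(t,\omega,\pi,u)$ along which $h^*/(1+|q|)\to\infty$. Along a subsequence, the set of survivors and their directions $d^j=\beta^j/|\beta^j|$ are constant, and $\lambda^j|\beta^j|h^j/h^*\to c_j\ge0$. The $c_j$ are not all zero, by Assumption \ref{H}(ii). Dividing $\mu+\sigma q+\nu(\beta h)=0$ by $h^*$ gives $\sum_jc_jd^j=0$. But $c_j>0$ implies $h^j\to\infty$, and so $\pi\cdot d^j<0$ eventually. Then $\pi\cdot\sum_jc_jd^j<0$, a contradiction.
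\end{proof}

We introduce the operator
\[
\Lc_pv=v''+(2p-1)v'+p(p-1)v.
\]
A direct computation shows that
\begin{equation}\label{conj}
v(s)=e^{-ps}\phi(e^s)\quad\Longrightarrow\quad\Lc_pv(s)=e^{(2-p)s}\phi''(e^s).
\end{equation}

\begin{Lemma}\label{ito}
Let $(\pi,u)$ be a control, and let $dc=z^cdW+b^cdt+u^cdN$ with $z^c$ and $b^c$ bounded. Suppose that $\eta=Y-c$ stays in a compact interval on which $v$ is of class $C^2$. Between the jumps of $N$, the process $Z^pv(\eta)$ has drift
\[
Z^p\Big\{\tfrac12|q|^2\,\Lc_pv(\eta)+\tfrac12|a|^2\,v''(\eta)+R\Big\},
\qquad |R|\le\eps(|q|^2+|a|^2)+C_\eps\quad\text{for all }\eps>0 .
\]
The constant $C_\eps$ depends on the control only through the bound on $u$.
\end{Lemma}

\begin{proof}
By It\^o's formula and \eqref{dY}, the drift divided by $Z^p$ is
\begin{multline*}
v\Big(\tfrac{p(p-1)}2|q|^2-p\,\nu(h-1)\Big)+v'\Big(\pi\cdot\mu-\tfrac12|q|^2-\nu(h-1)-b^c\Big)\\
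+\tfrac12v''|q+a-z^c|^2+p\,v'\,q\cdot(q+a-z^c).
\end{multline*}
Hence $|R|\le C(1+|q|+|a|+\nu(h)+|q\cdot a|)$. The main point is that $q$ and $a$ are almost orthogonal. Indeed, by \eqref{hqa},
\[
q\cdot a=-\pi\cdot\mu+\nu\big(h(\log h-u)\big),
\]
so that $|q\cdot a|\le C(1+|a|+\nu(h^{3/2}))$. We conclude with \eqref{J}.
\end{proof}

\section{A sufficient condition for the exponential moments}\label{suff}

We shall prove the following uniform reverse H\"older inequality:
\begin{equation}\label{RH}
\E\big[(Z^\xi_T/Z^\xi_t)^p\,\big|\,\Gc_t\big]\le C\qquad\text{for all }\xi\in\Kc_w\text{ and }t\le T.
\end{equation}
We have $e^{-(X^\xi_s-X^\xi_t)}=e^{Y^\xi_t-Y^\xi_s}Z^\xi_s/Z^\xi_t$, and $Y^\xi$ is bounded. By Doob's inequality,
\begin{equation}\label{impl}
\eqref{RH}\ \Longrightarrow\ \pi^\xi\in\Ac'_p\ \Longrightarrow\ \E\big[\sup_te^{-pX^\xi_t}\big]<\infty\ \Longleftrightarrow\ Z^\xi_T\in L^p .
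\end{equation}

\begin{Lemma}\label{super}
If $\ell<w_p$, there is $v\in C^2[0,\ell]$ such that $v>0$, $v''<0$ and $\Lc_pv<0$.
\end{Lemma}

\begin{proof}
Let $\Phi(g)=\max\{g^2,(g+p)(g+p-1)\}$. The two polynomials cross at $g_0=-\frac{p(p-1)}{2p-1}$, so that
\[
\int_\R\frac{dg}{\Phi(g)}=\frac1{|g_0|}+\log\frac{g_0+p}{g_0+p-1}=w_p .
\]
Choose $\delta>0$ such that $\int_\R dg/(\Phi(g)+\delta)>\ell$. This integral is the lifetime of a maximal solution of $g'=-\Phi(g)-\delta$, so this equation has a solution on $[0,\ell]$. For $v(s)=\exp\int_0^sg$, we get $v''/v=g'+g^2\le-\delta$ and $\Lc_pv/v=g'+(g+p)(g+p-1)\le-\delta$.
\end{proof}

\begin{Proposition}\label{upper}
Let $1<p\le2$. Inequality \eqref{RH} holds if $\pi^0$ is bounded and $w<w_p$. It also holds, with no assumption on $\pi^0$, if $w+\frac T2\|\alpha\|^2_\infty<w_p$.
\end{Proposition}

\begin{proof}
In the first case take $\ell=w$ and $c=Y^0-w$. The coefficients of $c$ are bounded, by \eqref{dY}. In the second case take $\ell=w+\frac T2\|\alpha\|^2_\infty$ and $c=-\ell$. By Lemma \ref{comp}(i), $\eta=Y^\xi-c$ takes its values in $[0,\ell]$.

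Let $v$ be given by Lemma \ref{super}, write $Z=Z^\xi$, and let $|N_t|$ be the number of defaults up to time $t$. For $\kappa\in(0,1)$, put
\[
F_t=\kappa^{|N_t|}Z_t^p\,v(\eta_t).
\]
At $\tau_j$, the process $Z$ is multiplied by $h^j$. By Lemma \ref{jump} and since $p\le2$, we have $\nu(h^p)\le C(1+|q|^2)$, which is a.s.\ integrable in time. We can therefore compensate the jumps of $F$. By Lemma \ref{ito} with $\eps$ small, there is $\delta>0$ such that the drift of $F$ is at most
\[
\kappa^{|N|}Z^p\Big\{-\delta(|q|^2+|a|^2)+C+\kappa\,(\max v)\,\nu(h^p)\Big\}.
\]
For $\kappa$ small enough, this is at most $C'F$. Neither $\kappa$ nor $C'$ depends on $\xi\in\Kc_w$. Thus $e^{-C't}F_t$ is a nonnegative local supermartingale, hence a supermartingale. This gives \eqref{RH} with the constant $\kappa^{-m}e^{C'T}\max v/\min v$.
\end{proof}

\section{Characterization of the exponential moments}\label{nec}

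We fix $p>1$ and $w>0$. No assumption on $\pi^0$ is made in Sections \ref{aux} and \ref{conc}.

\subsection{An auxiliary control problem}\label{aux}

Let $B_t$ be the event that exactly $m-1$ defaults have occurred up to time $t$. We measure how large the $p$-th moment of $Z$ can be made in an arbitrarily short time.

\begin{Definition}
Let $s\in(0,w)$. A number $\Lambda$ is \emph{reachable from $s$} if there is a compact set $K\subset(0,w)$ with the following property. For every $\eps\in(0,T)$ and every stopping time $\vt\le T-\eps$, there are a stopping time $\vt'\in[\vt,\vt+\eps]$ and a bounded control on $(\vt,\vt']$ such that $\eta=s+Y-Y_\vt$ stays in $K$ on $[\vt,\vt']$, and
\[
\E[(Z_{\vt'}/Z_\vt)^p|\Gc_\vt]\ge\Lambda\qquad\text{on }B_\vt .
\]
We denote by $V(s)$ the supremum of the numbers reachable from $s$.
\end{Definition}

The choice $\vt'=\vt$ shows that $V\ge1$.

\begin{Proposition}\label{generic}
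If $\sup V=\infty$, then $Z^\xi_T\notin L^p$ for a generic $\xi\in\Kc_w$.
\end{Proposition}

\begin{proof}
By Baire's theorem and Lemma \ref{comp}(iv), it suffices to show that $\|Z^{\xi'}_T\|_p$ is unbounded when $\xi'$ ranges over any neighborhood of a given $\xi\in\Kc_w$.

By Assumption \ref{H}, there is a measure equivalent to $\P$ under which every surviving name has intensity $1$. Hence $\P(B_{T/2})>0$, and we can choose $A_0\in\Gc_{T/2}$ contained in $B_{T/2}$, with $\P(A_0)$ positive and as small as we wish. For the same reason, $A_*=A_0\cap B_T$ has positive probability.

Let $\Lambda>0$ be reachable from some $s$, with compact set $K$. Choose $\eps<T/2$ such that $C_0\eps$ is smaller than the distance from $K$ to $\{0,w\}$. Put $t=T-\eps$ and $A=A_0\cap B_t$, so that $A_*\subset A\in\Gc_t$. Use the control of the definition on $(t,\vt']$, and the idle control at all other times. The resulting process $Y$ is bounded, and $s+Y_T-Y_t\in[0,w]$. Thus
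\[
\xi'=(w-s-Y_T+Y_t)\1_A+\xi\1_{A^c}
\]
belongs to $\Kc_w$, and $\|\xi'-\xi\|_1\le w\P(A_0)$. By Lemma \ref{verif}(ii), $Z=Z^{-Y_T}$. By Lemma \ref{comp}(ii), $Z^{\xi'}_T/Z^{\xi'}_t=Z_T/Z_t$ on $A$. Jensen's inequality, applied twice, gives
\[
\E[(Z^{\xi'}_T)^p]\ge\Lambda\,\E[(Z^{\xi'}_t)^p\1_A]\ge\Lambda\,\Q^{\xi'}(A_*)^p .
\]
Finally, computing the relative entropy on the partition $\{A_*,A_*^c\}$, we obtain
\[
\Q^\xi(A_*)\log\frac1{\Q^{\xi'}(A_*)}\le H(\Q^\xi|\Q^{\xi'})+\log2\le2w+\log2 .
\]
So $\Q^{\xi'}(A_*)$ has a positive lower bound independent of $\Lambda$, and $\Lambda$ can be taken arbitrarily large.
\end{proof}

\subsection{Concavity properties of the auxiliary value function}\label{conc}

\begin{Lemma}\label{moves}
Suppose that $V$ is bounded. Then
\begin{enumerate}[(i)]
\item $V$ is concave on $(0,w)$,
\item $x\mapsto x^pV(\log x)$ is concave on $(1,e^w)$,
\item $p\le2$.
\end{enumerate}
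\end{Lemma}

\begin{proof}
Fix $0<s_1<s<s_2<w$ and $s_*\in(0,w)$. Let $\eps$ and $\vt$ be as in the definition. Outside $B_\vt$ we stop at once. We work on $B_\vt$, denote by $j$ the surviving index, normalize $Z_\vt=1$, and write $\E_\vt=\E[\,\cdot\,|\Gc_\vt]$.

\medskip\noindent\textbf{Step 1: two controls.}
For a large number $k$ and a choice of sign, put
\[
\pi_t=\pm k\,\beta^j_t/|\beta^j_t|^2,\qquad u_t=s_*-\eta_{t^-}.
\]
Before the next jump, \eqref{dY} is a stochastic differential equation for $\eta$, whose coefficients are predictable, bounded and Lipschitz in $\eta\in[s_1,s_2]$. So it has an adapted solution starting from $s$. We stop at the first time $\vt'$ at which $\eta$ reaches $s_1$, or $\eta$ reaches $s_2$, or a jump occurs, or the time $\vt+\eps/2$ is reached. Ties with a jump are counted as jumps, and then $\eta_{\vt'}=s_*$. Let $I_1,I_2,I_*,I_0$ be the respective contributions of these four outcomes to $\E_\vt[Z_{\vt'}^p]$. By compensation,
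\begin{equation}\label{Istar}
I_*=\E_\vt\int_\vt^{\vt'}Z^p\,\nu(h^p)\,dt .
\end{equation}

With the sign $+$, $h$ and $q$ are bounded uniformly in $k$, and $|a|$ is of order $k$. In this case we put $\Dc v=v''$. With the sign $-$, $h$ and $|q|$ are of order $e^k$, and $|a|=O(k)$. In this case we put $\Dc v=\Lc_pv$. In both cases, $\Gamma=|q|^2+|a|^2$ is bounded below by a constant $\Gamma_k$ which tends to infinity.

\medskip\noindent\textbf{Step 2: the limit $k\to\infty$.}
Below, $o(1)$ is uniform in $(t,\omega)$. Let $v\in C^2[s_1,s_2]$, and kill the process $Z^pv(\eta)$ at the jump. This adds the term $-Z^p\nu(1)v(\eta)$ to the drift of Lemma \ref{ito}. So the killed process has drift
\[
\tfrac12Z^p\,\Gamma\,\big(\Dc v(\eta)+o(1)\big).
\]
Its local martingale part is a martingale, since the control is bounded.

There is a positive $v$ with $\Dc v<0$: take $v(y)=1+w^2-y^2$ for the sign $+$, and $v(y)=e^{-(p-1/2)y}$ for the sign $-$. For this $v$ and large $k$, the drift is at most $-\delta\Gamma Z^pv(\eta)$, with $\delta>0$ independent of $k$. It follows that
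\[
\E_\vt\int_\vt^{\vt'}Z^p\,\Gamma\,dt\le C\qquad\text{and}\qquad I_0\le Ce^{-\delta\Gamma_k\eps/2}.
\]
Consequently, for every $v\in C^2[s_1,s_2]$,
\begin{equation}\label{dynkin}
I_1v(s_1)+I_2v(s_2)=v(s)+\tfrac12\E_\vt\int_\vt^{\vt'}Z^p\,\Gamma\,\Dc v(\eta)\,dt+o(1).
\end{equation}

\noindent\textbf{Step 3: binding.}
Let $\Lambda_i$ be reachable from $s_i$, with compact set $K_i$, for $i=1,2$. On the outcome $s_i$, the event $B_{\vt'}$ holds, and $\vt'\le T-\eps/2$. We then continue with a control of duration at most $\eps/2$ which achieves $\Lambda_i$. On the other outcomes we stop. The resulting control is bounded, and $\eta$ stays in $[s_1,s_2]\cup\{s_*\}\cup K_1\cup K_2$. The conditional moment is at least $I_1\Lambda_1+I_2\Lambda_2+I_*$.

Suppose that $I_i=\bar I_i+o(1)$ for $i=1,2$ and that $I_*\ge\bar I_*-o(1)$, with constants which do not depend on $(\eps,\vt)$. Taking $k$ large, we obtain
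\begin{equation}\label{dpp}
V(s)\ge\bar I_1V(s_1)+\bar I_2V(s_2)+\bar I_* .
\end{equation}

\noindent\textbf{Step 4: conclusion.}
Take the sign $+$. By \eqref{dynkin} with $v$ affine, $I_1$ and $I_2$ converge to the barycentric coordinates of $s$ in $[s_1,s_2]$. Then \eqref{dpp} with $\bar I_*=0$ gives (i).

Take the sign $-$. Put $x=e^s$ and $x_i=e^{s_i}$, and write $x=\kappa_1x_1+\kappa_2x_2$ with $\kappa_1+\kappa_2=1$. By \eqref{dynkin} and \eqref{conj} with $\phi$ affine, $I_i\to\kappa_i(x_i/x)^p$. This gives (ii). The choice $\phi(y)=(y-x_1)(x_2-y)$ gives
\begin{equation}\label{green}
\E_\vt\int_\vt^{\vt'}Z^p\,\Gamma\,e^{(2-p)\eta}\,dt=x^{-p}(x-x_1)(x_2-x)+o(1).
\end{equation}
If $p>2$, then $\nu(h^p)/\Gamma\to\infty$ uniformly. By \eqref{Istar} and \eqref{green}, $\bar I_*$ can then be chosen arbitrarily large, so that $V(s)=\infty$. This proves (iii).
\end{proof}

\begin{Lemma}\label{length}
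If a finite function $V\ge1$ on $(0,w)$ satisfies (i) and (ii) of Lemma \ref{moves}, then $w<w_p$.
\end{Lemma}

\begin{proof}
Let $g$ be the right derivative of $\log V$ at $s\in(0,w)$. The right tangent to $V$ at $s$ lies above $V$, so it is positive at $w$. This gives $-g<1/(w-s)$. Likewise, the right tangent to $x^pV(\log x)$ at $x=e^s$ is positive at $x=1$. This gives $p+g<1/(1-e^{-s})$. Therefore
\[
p<\frac1{1-e^{-s}}+\frac1{w-s}.
\]
If $w\ge w_p$, take $s=2\log\frac p{p-1}$. The right-hand side is then at most $\frac{p^2}{2p-1}+\frac{p(p-1)}{2p-1}=p$, which is absurd.
\end{proof}

\subsection{The main result}

\begin{Theorem}[Characterization of the exponential moments]\label{main}
Suppose that Assumption \ref{H} holds and that $\pi^0$ is bounded. For $p>1$ and $w>0$, the following assertions are equivalent:
\begin{enumerate}[(i)]
\item $\pi^\xi\in\Ac'_p$ for every $\xi\in\Kc_w$,
\item $\E[\sup_te^{-\gamma pX^\xi_t}]<\infty$ for every $\xi\in\Kc_w$,
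\item the uniform reverse H\"older inequality \eqref{RH} holds,
\item $p\le2$ and $\gamma w<w_p$.
\end{enumerate}
If (iv) fails, then $\E[e^{-\gamma pX^\xi_T}]=\infty$ for a generic $\xi\in\Kc_w$. This last statement does not require $\pi^0$ to be bounded.
\end{Theorem}

\begin{proof}
Proposition \ref{upper} and \eqref{impl} give (iv)$\Rightarrow$(iii)$\Rightarrow$(i)$\Rightarrow$(ii). If (iv) fails, then $\sup V=\infty$ by Lemmas \ref{moves} and \ref{length}. Proposition \ref{generic} gives the last statement, and in particular (ii) fails.
\end{proof}

\begin{Corollary}[Nonexistence in $\Ac'$]\label{nonex}
Suppose that Assumption \ref{H} holds, and let $w>0$. For a generic $\xi\in\Kc_w$, the infimum of $\E[e^{-\gamma(X^\pi_T+\xi)}]$ over $\Ac'$ is not attained.
\end{Corollary}

\begin{proof}
The infimum is at most $J(\xi)$, since $\Ac'$ contains the strategies with bounded wealth. Let $\pi\in\Ac'$. Then $\sup_t(X^\pi_t)^-$ has an exponential moment, so it is $\Q^\xi$-integrable. A stochastic integral of a local martingale which is bounded below by an integrable variable is a local martingale \cite{AS}, and hence a supermartingale. So $\E_{\Q^\xi}[X^\pi_T]\le0$, and Jensen's inequality gives
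\[
\E[e^{-X^\pi_T-\xi}]=J(\xi)\,\E_{\Q^\xi}[e^{X^\xi_T-X^\pi_T}]\ge J(\xi),
\]
with equality only if $X^\pi_T=X^\xi_T$. In that case $\E[e^{-3X^\xi_T}]<\infty$, which fails for a generic claim by Theorem \ref{main}.
\end{proof}

\begin{Remark}
If the stocks do not jump at the defaults, that is if $\beta=0$, then $h$ and $q$ are bounded in \eqref{hqa}. In that case $\pi^\xi\in\Ac'$ for every bounded claim. The loss of integrability is therefore caused by the jumps of the prices, and not by the presence of defaults in the filtration.
\end{Remark}

\begin{Remark}
If $\pi^0$ is unbounded and $p\le2$, our results leave open the range $w_p-\frac T2\|\alpha\|_\infty^2\le\gamma w<w_p$. Note also that Theorem \ref{main} concerns the whole set $\Kc_w$ and its generic elements. A particular payoff may have more moments.
\end{Remark}

\section{Stability of the indifference price}\label{price}

The buying indifference price of $\xi$ is $\Pi(\xi)=\frac1\gamma\log\big(J(0)/J(\xi)\big)$; see \cite[Section 8]{LQ}. It is always Lipschitz for the $L^\infty$ norm. We can now decide when an $L^r$ error on the payoff produces an error of the same order on the price.

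\begin{Theorem}[Lipschitz continuity of the indifference price]\label{lip}
Suppose that Assumption \ref{H} holds and that $\pi^0$ is bounded. Let $1<r<\infty$. Then $\Pi$ is Lipschitz on $\Kc_w$ for the $L^r(\P)$ norm if and only if
\[
r\ge2\qquad\text{and}\qquad\gamma w<2\log r+r-\frac1r .
\]
\end{Theorem}

\begin{proof}
Let $p=r/(r-1)$, so that $w_p=2\log r+r-1/r$. By Theorem \ref{main}, it suffices to show that $\Pi$ is $C$-Lipschitz if and only if $\|Z^\xi_T\|_p\le C$ for all $\xi\in\Kc_w$. By \eqref{ent} at $t=0$,
\[
\Pi(\xi')-\Pi(\xi)\le\E[Z^\xi_T(\xi'-\xi)].
\]
H\"older's inequality gives one implication. Conversely, suppose that $\Pi$ is $C$-Lipschitz, and let $\delta\le\xi\le w-\delta$ with $\delta>0$. For $\zeta$ bounded and $t>0$ small, we have $\xi-t\zeta\in\Kc_w$, and so
\[
t\,\E[Z^\xi_T\zeta]\le\Pi(\xi)-\Pi(\xi-t\zeta)\le Ct\|\zeta\|_r .
\]
Hence $\xi\in D_C$. Such claims are dense in $\Kc_w$ and $D_C$ is closed, so $D_C=\Kc_w$.
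\end{proof}

\begin{Remark}
Lim and Quenez obtain $\Pi$ as the pointwise limit of prices $\Pi^k$, which are computed from Lipschitz BSDEs by bounding the positions by $k$. If $\gamma w\ge2\log2+\frac32\approx2.886$, Theorem \ref{lip} shows that the $L^2$-Lipschitz constants of $\Pi^k$ on $\Kc_w$ tend to infinity.
\end{Remark}

\section{Generalization to Poisson jumps}\label{poisson}

We now consider one stock, with
\[
dS_t=S_{t^-}\Big(\mu\,dt+\sigma\,dW_t+\int\beta\,N(dt,d\beta)\Big).
\]
Here $\mu$ and $\sigma>0$ are constants, and $N$ is a Poisson random measure with intensity $dt\,\nu(d\beta)$, independent of $W$. We suppose that $\nu$ is a finite nonzero measure on $(-1,\infty)\setminus\{0\}$ with bounded support. The filtration is generated by $W$ and $N$. We write $\nu(f)=\int f\,d\nu$, and $u,h$ are now functions of the mark $\beta$.

We call \emph{extreme jump} the minimum of the support of $\nu$ in $\R$ if it is negative, and its maximum if it is positive. The jumps are \emph{two-sided} if there are two extreme jumps, and \emph{one-sided} otherwise. Put
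\[
\rho=\max_{b\text{ extreme}}\frac{\sigma^2}{b^2\,\nu(\{b\})}\in(0,\infty],
\]
and, for $\rho<\infty$,
\[
\bar w(\rho)=\begin{cases}
\log\Big(2+\dfrac2{\sqrt{1+\rho}}\Big)+\dfrac2{1+\rho}-\dfrac12&\text{if the jumps are one-sided and }\rho<3,\\[3mm]
2\,\mathrm{arsinh}(\rho^{-1/2})&\text{otherwise.}
\end{cases}
\]
In the one-sided case, $\bar w$ is continuous at $\rho=3$ and tends to $w_2$ as $\rho\to0$.

\begin{Theorem}[Poisson jumps]\label{levy}
In this model, assertions (i), (ii) and (iii) of Theorem \ref{main} are equivalent to each other, and to the Lipschitz continuity of $\Pi$ on $\Kc_w$ for the $L^{p/(p-1)}$ norm. They hold exactly in the following cases:
\begin{enumerate}[(a)]
\item $1<p<2$ and the jumps are two-sided,
\item $1<p<2$, the jumps are one-sided and $\gamma w<w_p$,
\item $p=2$, $\rho<\infty$ and $\gamma w<\bar w(\rho)$.
\end{enumerate}
In all other cases, $\E[e^{-\gamma pX^\xi_T}]=\infty$ for a generic $\xi\in\Kc_w$.
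\end{Theorem}

In particular, if $\nu$ has a density, the moment of order $2$ is generically infinite, however small $w$ is.

\begin{proof}
\textbf{Step 1: estimates on the jumps.}
Let $b$ be an extreme jump, let $u$ be bounded by a fixed constant, and let $\pi=-k/b$ with $k\to\infty$. On the support of $\nu$, we have $h(\beta)=e^ke^{u(\beta)}e^{-k|\beta-b|/|b|}$. Since $b$ belongs to the support, $\nu(h^r)=e^{rk+o(k)}$ for each $r\ge1$, and the probability $h\nu/\nu(h)$ concentrates at $b$. Therefore $\sigma|q|\sim|b|\nu(h)=e^{k+o(k)}$. Moreover,
\begin{equation}\label{ratio}
\frac{\nu(h^2)}{q^2}\longrightarrow\frac{\sigma^2}{b^2\nu(\{b\})}.
\end{equation}
Indeed, if $b$ is an atom, dominated convergence gives $\nu(h^r)\sim\nu(\{b\})h(b)^r$. If it is not, the Cauchy--Schwarz inequality gives $\liminf\nu(h^2)/\nu(h)^2\ge1/\nu([b-\delta,b+\delta])$ for every $\delta>0$. All these limits are uniform in $u$. Finally, if the jumps are one-sided, $h$ and $q$ are bounded on $\{\pi b\ge0\}$.

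It follows that \eqref{J} holds for all $\pi\in\R$. If $\rho<\infty$, we also have $\nu(h^2)\le(\rho+\eps)q^2+C_\eps$. In the two-sided case we have in addition $a^2\le\eps q^2+C_\eps$.

Proposition \ref{dual} applies to this model. Lemmas \ref{comp}, \ref{verif} and \ref{ito}, the implications \eqref{impl}, and the equivalence established in the proof of Theorem \ref{lip} hold with the same proofs. Under the idle control, $Y$ is deterministic, so $\pi^0=\bar\pi$ is constant. We define $V$ as in Section \ref{aux} with $B_t=\Omega$, and Proposition \ref{generic} remains true. It is thus enough to prove \eqref{RH} in cases (a)--(c), and to show that one of these cases holds if $V$ is bounded.

\medskip\noindent\textbf{Step 2: the critical function for $p=2$.}
For $\rho<\infty$, let $\ell=2\,\mathrm{arsinh}(\rho^{-1/2})$ and
\begin{equation}\label{G}
G(s)=(1-e^{-s})(e^{\ell-s}-1),\qquad0\le s\le\ell .
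\end{equation}
Then $\Lc_2G=-2$ and $\max G=\sinh^2(\ell/2)=1/\rho$. We have $G''(s)=e^{-s}(1+e^\ell-4e^{\ell-s})$, which is nonpositive exactly when
\[
s\le s_0:=\log\frac4{1+e^{-\ell}}=\log\Big(2+\frac2{\sqrt{1+\rho}}\Big).
\]
Also, $s_0\ge\ell$ if and only if $\rho\ge3$. If the jumps are one-sided and $\rho<3$, we replace $G$ beyond $s_0$ by its tangent at $s_0$. Since $G(s_0)=\frac{3-\rho}{4\rho}$ and $G'(s_0)=-\frac{1+\rho}{2\rho}$, this tangent vanishes at $\bar w(\rho)$. Along it, $\Lc_2G=3G'+2G$ decreases from the value $-2$.

In all cases we obtain a $C^2$ function $G_\rho$ on $[0,\bar w(\rho)]$, which is zero at the endpoints and positive between them. It satisfies $\Lc_2G_\rho\le-2$ and $\max G_\rho=1/\rho$, and it is concave in the one-sided case.

\medskip\noindent\textbf{Step 3: sufficiency.}
Put $\rho_p=0$ if $p<2$, and $\rho_2=\rho$. Suppose that $v\in C^2[0,w]$ is positive and satisfies
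\begin{equation}\label{cond}
\Lc_pv+2\rho_p\max v<0,\qquad\text{and also }v''<0\text{ in the one-sided case.}
\end{equation}
Let $Z=Z^\xi$ and $\eta=Y^\xi-Y^0+w$. By Lemma \ref{ito}, the drift of $Z^pv(\eta)$, with its jumps compensated, is at most
\[
Z^p\Big\{\tfrac12q^2\Lc_pv(\eta)+\tfrac12a^2v''(\eta)+R+(\max v)\,\nu(h^p)\Big\}.
\]
By Step 1 and \eqref{cond}, this is at most $CZ^p$, and \eqref{RH} follows as in Proposition \ref{upper}.

In case (a), take $v(s)=e^{-(p-1/2)s}$. In case (b), use Lemma \ref{super}. In case (c), choose $\rho'>\rho$ with $w<\bar w(\rho')$, and take $v(s)=G_{\rho'}(s)+\delta(1+w^2-s^2)$. Then $\Lc_2v+2\rho\max v\le-2+2\rho/\rho'+O(\delta)$, so \eqref{cond} holds for $\delta>0$ small.

\medskip\noindent\textbf{Step 4: necessity.}
Suppose that $V$ is bounded, and let $b$ be an extreme jump which attains $\rho$. We repeat the proof of Lemma \ref{moves} with $\pi=-k/b$, and also with $\pi=k/b$ if the jumps are one-sided. For the first control, Step 1 gives $a^2=o(q^2)$, and $\nu(h^p)/q^2\to\infty$ if $p>2$. For the second one, $q$ is bounded. So assertions (ii) and (iii) of that lemma hold, and (i) holds in the one-sided case. With Lemma \ref{length}, this settles the case $p\ne2$.

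Let $p=2$. Since $B_t=\Omega$, we can now continue from $s_*$ after a jump. The last term of \eqref{dpp} therefore becomes $\bar I_*V(s_*)$. By \eqref{Istar}, \eqref{green} and \eqref{ratio}, we have $I_*\to\rho\,x^{-2}(x-x_1)(x_2-x)$. Hence $\rho<\infty$. Put $U=V/(\rho\sup V)$. Taking the supremum over $s_*$, we get
\[
x^2U(s)\ge\kappa_1x_1^2U(s_1)+\kappa_2x_2^2U(s_2)+(x-x_1)(x_2-x).
\]
The last term equals $\kappa_1x_1^2+\kappa_2x_2^2-x^2$. Thus $x\mapsto x^2(U(\log x)+1)$ is concave. Note also that $\inf U>0$ and $\sup U=1/\rho$.

Assume that $w\ge\bar w(\rho)$. The continuous function $U/G_\rho$ tends to infinity at both ends of $(0,\bar w(\rho))$, so it attains its minimum $\kappa$ at some interior point $\hat s$. We have $\kappa\le1$, because $\sup U=\max G_\rho$. The function $\Delta=U-\kappa G_\rho$ is nonnegative, vanishes at $\hat s$, and is positive near both ends.

On the interval where \eqref{G} is used, $x^2(G(\log x)+1)$ is affine. Hence
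\[
x^2\Delta(\log x)=x^2(U(\log x)+1)-\kappa x^2(G(\log x)+1)-(1-\kappa)x^2
\]
is concave there. On the interval where $G_\rho$ is a tangent, if there is one, $\Delta$ is concave. A nonnegative concave function which is not identically zero has no interior zero, and has a nonzero slope at an endpoint where it vanishes. So the tangent must be present, with $\hat s=s_0$ and $\Delta'(s_0^-)<0<\Delta'(s_0^+)$. This is impossible, because in that case $U$ is concave and $G_\rho$ is differentiable. Therefore $w<\bar w(\rho)$.
\end{proof}

\appendix
\begin{center}{\Large\textbf{Appendix}}\end{center}

\section{Boundedness of the optimal strategy without claim}\label{app}

\begin{Lemma}
Under Assumption \ref{H}, $\pi^0$ is bounded if $\alpha=0$, or if $\mu,\sigma,\beta,\lambda$ are deterministic functions of $(t,N_{t^-})$.
\end{Lemma}

\begin{proof}
If $\alpha=0$, the control $(0,0)$ gives $h=1$, $q=0$ and a constant $Y$. So $\pi^0=0$ by Lemma \ref{verif}(ii).

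In the second case, for a default state $i\in\{0,1\}^m$, put
\[
f(t,i,u)=\min_{\pi\in\R^n}\Big\{\tfrac12|\sigma^\top\pi|^2-\pi\cdot\mu+\sum_{j:\,i_j=0}\lambda^j\big(e^{u^j-\pi\cdot\beta^j}-1\big)\Big\}.
\]
This function is convex in $u$ and locally bounded uniformly in $t$, so it is locally Lipschitz in $u$. It satisfies $f\ge-C$, and $f\le0$ when $u\le0$. Let $(e_j)$ be the canonical basis, and consider the system
\[
-\partial_ty(t,i)=f\big(t,i,(y(t,i+e_j)-y(t,i))_{j:\,i_j=0}\big),\qquad y(T,\cdot)=0 .
\]
The first bound gives $y\ge-C(T-t)$. The second shows that $\max_iy(t,i)$ is nondecreasing in $t$, so that $y\le0$. Hence the solution exists on $[0,T]$.

Take $u^j_t=y(t,N_{t^-}+e_j)-y(t,N_{t^-})$ for the surviving indices, and let $\pi_t$ be the minimizer in $f(t,N_{t^-},u_t)$. This is a bounded control, and the first order condition gives $q+a=0$. Equation \eqref{dY} becomes $dY=-f\,dt+u\,dN$. With $Y_0=y(0,0)$, we get $Y_t=y(t,N_t)$ and $Y_T=0$. By Lemma \ref{verif}(ii), $\pi^0=\pi$.
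\end{proof}

\end{document}
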